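\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Polystar approximation beyond linear methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We approximate Lipschitz starbodies by polystar bodies with an error bound that is asymptotically $\pi$ times smaller than that of Meroni, Miller and Velasco. The bound is exact in the plane and, in degrees up to three, in every dimension. In high dimension it is asymptotically half of the best guarantee available to a linear method. For convex bodies we construct convex polyradial approximations at the same rate.
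\end{abstract}

\maketitle

\section{Introduction}

Let $n\geq 2$ and let $L\subseteq\RR^n$ be a starbody: a compact neighborhood of the origin which contains the segment $[0,x]$ whenever it contains $x$. One can recover $L$ from its {\it radial function} $\rho_L(x):=\max\{\lambda>0:\lambda x\in L\}$ on $S^{n-1}$, or from its {\it gauge function} $\gamma_L:=1/\rho_L$. Let $\PP_d$ be the space of restrictions to $S^{n-1}$ of polynomials of degree at most $d$. Following Meroni, Miller and Velasco \cite{MMV25}, we call $L$ \emph{polyradial} (resp. \emph{polygauge}) of degree at most $d$ if $\rho_L$ (resp. $\gamma_L$) lies in $\PP_d$, and \emph{polystar} in either case.

The main theorem of \cite{MMV25}, which builds on Newman and Shapiro \cite{NS64}, gives the following guarantee. If $f\in\{\gamma,\rho\}$ and $f_L$ is $\kappa$-Lipschitz, then a convolution of $f_L$ defines a polystar body $L'$ of any even degree $d$ with
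\begin{equation}\label{eq:MMV}
\|f_L-f_{L'}\|_\infty\leq \frac{\pi}{\sqrt2}\sqrt{1-\lambda_{d/2+1}}\;\kappa ,
\end{equation}
where $\lambda_i$ is the largest root of the Gegenbauer polynomial $C_i^{((n-2)/2)}$. When $f=\gamma$ and $L$ is convex, so is $L'$. The order $\kappa/d$ of this bound is optimal \cite[Theorem 1.2]{MMV25}, which leaves two questions:
\begin{enumerate}
\item {\it How small can the constant be made, and do convolutions achieve it?}
\item {\it Can convexity be preserved by polyradial approximations?} These are the approximations from which intersection bodies are computed in \cite{MMV25}.
\end{enumerate}

In this article we show that best approximation does substantially better than every convolution, and we answer the second question affirmatively. Our bounds are expressed through the following angles. Write $d=2k-1+\epsilon$ with $k\geq1$ and $\epsilon\in\{0,1\}$, let $t_d$ be the largest root of the Jacobi polynomial $P_k^{(\frac{n-3}{2},\frac{n-3}{2}+\epsilon)}$, and put $\theta_d:=\arccos t_d$. In particular $t_{2k-1}=\lambda_k$. If $j_n$ denotes the first positive zero of the Bessel function $J_{(n-3)/2}$, then by \cite[Theorem 8.1.2]{Sze75}
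\begin{equation}\label{eq:bessel}
\lim_{d\to\infty} d\,\theta_d=2j_n .
\end{equation}
Here $j_2=\pi/2$, $j_3=2.4048\ldots$, and $j_n/n\to1/2$.

Let $e_d(f):=\min_{p\in\PP_d}\|f-p\|_\infty$. If $f_L$ is continuous then $e_d(f_L)<\min f_L$ for all large $d$. Whenever this holds, a minimizer $p$ is positive and defines a polystar body $L'$ with $\|f_L-f_{L'}\|_\infty=e_d(f_L)$. In the remaining degrees one can use $p+e_d(f_L)$, which at most doubles the error. Finally, let $\omega(f,\cdot)$ be the modulus of continuity for the geodesic distance, and let $M(L)$ be the largest average of $\gamma_L$ over a great subsphere $S^{n-1}\cap x^\perp$.

\begin{theorem}\label{thm:main}
Let $L\subseteq\RR^n$ be a starbody, $f\in\{\gamma,\rho\}$ and $d\geq1$.
\begin{enumerate}
\item ({\it Distance estimates}) If $f_L$ is $\kappa$-Lipschitz for the Euclidean distance, then
\begin{equation}\label{eq:main}
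e_d(f_L)\leq \frac{1}{\sqrt2}\sqrt{1-t_d}\;\kappa=\kappa\sin\frac{\theta_d}{2}.
\end{equation}
If $f_L$ is $\kappa$-Lipschitz for the geodesic distance, then $e_d(f_L)\leq\kappa\theta_d/2$ provided $\theta_d\leq\pi/4$, and $e_d(f_L)\leq\frac\pi2\kappa\sin\frac{\theta_d}2$ in all cases.
\item ({\it Quantitative density}) If $f_L$ is continuous and $\theta_d\leq\pi/4$, then $e_d(f_L)\leq\omega(f_L,\theta_d)$.
\item ({\it Polystar convexity}) Suppose that $L$ is convex and $B_r(0)\subseteq L\subseteq B_R(0)$, so that $M(L)\leq 1/r$. There are a convex polygauge body $L_1$ and a convex polyradial body $L_2$ of degree at most $d$ with
\[
\|\gamma_L-\gamma_{L_1}\|_\infty\leq(2j_n+o(1))\frac{M(L)}{d},\qquad
\|\rho_L-\rho_{L_2}\|_\infty\leq(j_n+o(1))\frac{R^2M(L)}{d},
\]
where $o(1)\to0$ as $d\to\infty$ at a speed depending only on $n,r,R$.
\item ({\it Sharpness}) Equality holds in \eqref{eq:main} for some starbody if $n=2$, if $d\leq3$, if $d=4$ and $n\in\{6,22\}$, and if $d=5$ and $n\in\{4,6,7\}$.
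\end{enumerate}
\end{theorem}

For either distance, part (1) gives the error $(j_n+o(1))\kappa/d$, while the right-hand side of \eqref{eq:MMV} equals $(\pi j_n+o(1))\kappa/d$. (The asymptotic expression $\frac{\pi(n-2)}{\sqrt2}\frac\kappa d$ in \cite{MMV25} is meant there only up to a bounded factor.) The Lipschitz constants $1/r$ and $R^2/r$ supplied by \cite[Theorem 1.1(3)]{MMV25} are valid for the Euclidean distance. Thus $L_2$ is convex and still meets the improved asymptotic bound with $\kappa=R^2/r$. The body $L_1$ is a rescaled convolution as in \cite{MMV25}, with a finer error analysis. For $n=2$ we have $\theta_d=\pi/(d+1)$, and for $d\geq3$ the geodesic bounds in (1) and (2) are the classical inequalities of Favard \cite{Fav37} and Korneichuk \cite{Kor62}.

The proof of part (1) rests on Theorem~\ref{thm:coupling}: two probability measures on the sphere with the same moments up to degree $d$ admit a coupling with mean inner product at least $t_d$. This is a transport counterpart of the theorem of Fazekas and Levenshtein \cite{FL95} that a spherical $d$-design has covering radius at most $\theta_d$. The usual way to compare such measures is to smooth both with one kernel (see \cite{BC25}), which pays for the smoothing twice. We pay only once, by adapting the kernel to the common moments. The adapted kernel is the \emph{pretty good measurement} of quantum information theory \cite{HW94}, which Alrabiah and Guruswami \cite{AG26} recently used to bound the rate of binary codes.

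Our second result shows that this gain is out of reach of convolutions, and of all other linear methods. Let $\mathrm{Lip}_1$ be the set of $1$-Lipschitz functions on $S^{n-1}$ for the geodesic distance, and define
\[
\mathcal E_{n,d}:=\sup_{f\in\mathrm{Lip}_1}e_d(f),\qquad
\Lambda_{n,d}:=\inf_T\sup_{f\in\mathrm{Lip}_1}\|f-Tf\|_\infty ,
\]
where $T$ runs over the bounded linear maps $C(S^{n-1})\to\PP_d$.

\begin{theorem}\label{thm:linear}
There are absolute constants $C,n_0$ such that for all $d\geq n\geq n_0$
\[
\mathcal E_{n,d}\leq\frac{\theta_d}{2}\qquad\text{and}\qquad
\Big(1-C\Big(\frac{\log n}{n}\Big)^{2/3}\Big)\theta_d\leq\Lambda_{n,d}\leq\theta_d .
\]
In dimension three, $\Lambda_{3,d}\geq 2.9/(d+2)$ for all $d$, whereas $\mathcal E_{3,d}\leq2.41/d$ for large $d$.
\end{theorem}

A related gap, for functions with bounded Laplacian on $S^2$ and $S^3$, was found by Solyanik \cite{Sol26}. The closest recent work on the Lipschitz class is that of Gorbachev \cite{Gor26}, who proves that $\mathcal A_n:=\lim_{d\to\infty}d\,\mathcal E_{n,d}$ exists, identifies it with an extremal constant for entire functions, and gives bounds for it. Theorem~\ref{thm:main} yields the upper bound below. The lower bounds follow from standard arguments and we claim no novelty for them.

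\begin{corollary}\label{cor:limit}
For every $n\geq2$ we have $\max\left\{\frac\pi2\sqrt{n-1},\,\frac{n-1}{2e}\right\}\leq\mathcal A_n\leq j_n$.
\end{corollary}

Hence our asymptotic constant is within $9\%$ of the optimal one in $\RR^3$, and within a factor $e+o(1)$ of it as $n\to\infty$. We do not determine $\mathcal A_n$ for $n\geq3$.

Section~\ref{sec:basics} collects three elementary lemmas. Section~\ref{sec:approx} proves parts (1)--(3) of Theorem~\ref{thm:main}, and Section~\ref{sec:optimal} contains the lower bounds. Finally, Section~\ref{sec:examples} explains how to compute the approximations and gives numerical comparisons.

\section{Polynomial filters and convex starbodies}\label{sec:basics}

In this section we recall the extremal property of the numbers $t_d$ (Lemma~\ref{lem:filter}) and introduce the operation on convex starbodies behind part (3) of Theorem~\ref{thm:main} (Lemma~\ref{lem:newton}).

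\subsection{Extremal filters}
Let $\sigma$ be the uniform probability measure on $S^{n-1}$. For $z\in S^{n-1}$, the image $\tau$ of $\sigma$ under $y\mapsto\langle y,z\rangle$ has density proportional to $(1-t^2)^{(n-3)/2}$. With $d=2k-1+\epsilon$, the Jacobi polynomial $P$ defining $t_d$ is the $k$-th orthogonal polynomial of the measure $(1+t)^\epsilon\dd\tau$. Define the filter
\[
u_d(t):=c\,(1+t)^\epsilon\left(\frac{P(t)}{t-t_d}\right)^2,
\]
with $c>0$ chosen so that $\int u_d\dd\tau=1$. It has degree $d-1$. For odd $d$ it is the filter used in \cite{NS64,MMV25}. The next lemma is classical.

\begin{lemma}\label{lem:filter}
If $F\in\PP_{d-1}$ is nonnegative and $z\in S^{n-1}$, then
\[
\int\langle y,z\rangle F(y)\dd\sigma(y)\leq t_d\int F\dd\sigma,
\]
with equality for $F(y)=u_d(\langle y,z\rangle)$. In particular $0=t_1\leq t_2\leq\cdots$.
\end{lemma}

\begin{proof}
After averaging over the orthogonal maps which fix $z$, we may assume that $F(y)=h(\langle y,z\rangle)$, where $h\geq0$ on $[-1,1]$ and $\deg h\leq d-1$. The roots of $P$, together with $-1$ if $\epsilon=1$, are the nodes of the Gauss or Gauss--Radau rule for $\tau$. This rule has positive weights and is exact in degree $d$. The polynomial $(t_d-t)h(t)$ is nonnegative at every node, and vanishes at every node if $h=u_d$.
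\end{proof}

From $\int t^2\dd\tau=\frac1n$ and $\int t^4\dd\tau=\frac{3}{n(n+2)}$ one finds
\begin{equation}\label{eq:small}
t_2=\frac1n,\qquad t_3=\frac1{\sqrt n},\qquad t_5=\sqrt{\frac{3}{n+2}} .
\end{equation}
Mean inner products control mean distances as follows.

\begin{lemma}\label{lem:angle}
Let $0<\theta\leq\pi/2$ and let $\phi$ be a random variable in $[0,\pi]$ with $\EE\cos\phi\geq\cos\theta$. Then $\EE\sin\frac\phi2\leq\sin\frac\theta2$ and $\EE\phi\leq\pi\sin\frac\theta2$. If $\theta\leq\pi/4$, then $\EE\phi\leq\theta$.
\end{lemma}

\begin{proof}
The first claim follows from $2\sin^2\frac\phi2=1-\cos\phi$ and Cauchy--Schwarz, and the second from $\phi\leq\pi\sin\frac\phi2$. For the third it suffices to show that
\[
g(\phi):=\theta-\phi+\frac{\cos\theta-\cos\phi}{\sin\theta}\geq0\quad\text{on }[0,\pi].
\]
Since $g'(\phi)=\sin\phi/\sin\theta-1$, the minimum is either $g(\theta)=0$ or $g(\pi)=\cot\frac\theta2+\theta-\pi$. The last expression decreases in $\theta\in(0,\pi/4]$ and equals $1+\sqrt2-\frac{3\pi}4>0$ at $\pi/4$.
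\end{proof}

\subsection{Newton's iteration on convex starbodies}
Call a positive function on $S^{n-1}$ a \emph{convex gauge} if its positively homogeneous extension of degree one is convex. These are exactly the gauge functions of convex starbodies. Newton's method for computing $1/a$ replaces a guess $q$ by $q(2-aq)$. We observe that this step preserves convexity when the guess is the radial function of an inscribed convex body.

\begin{lemma}\label{lem:newton}
Let $a\leq b$ be convex gauges. Then $c=\mathcal N(a,b):=b^2/(2b-a)$ is a convex gauge, and
\[
\frac1c=\frac1b\Big(2-\frac ab\Big),\qquad 1-\frac ac=\Big(1-\frac ab\Big)^2 .
\]
In particular $c\geq a$, and if $a\in\PP_m$ and $1/b\in\PP_l$ then $1/c\in\PP_{m+2l}$.
\end{lemma}

\begin{proof}
The identities are immediate. The concave quadratic $s\mapsto 2sb-s^2(2b-a)$ takes its maximum value $c$ at $s=b/(2b-a)$, which lies in $[0,1]$ because $a\leq b$. Therefore
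\[
c=\max_{0\leq s\leq1}\big(s^2a+2s(1-s)b\big),
\]
and the homogeneous extension of $c$ is a maximum of convex functions.
\end{proof}

\section{Polystar approximation via couplings}\label{sec:approx}

The central result of this section is Theorem~\ref{thm:coupling}, from which the distance estimates follow by duality. To prove it we first lift the filter $u_d$ to a polynomial of the same degree with values in positive semidefinite operators. We write $\|\cdot\|_F$ for the Frobenius norm.

\subsection{An operator-valued filter}

\begin{proposition}\label{prop:lift}
There are a finite-dimensional real Hilbert space $H$, symmetric operators $Y_1,\dots,Y_n$ on $H$, and positive semidefinite operators $\Psi(x)$ on $H$, for $x\in S^{n-1}$, with the following properties:
\begin{enumerate}
\item The matrix entries of $x\mapsto\Psi(x)$ lie in $\PP_{d-1}$.
\item $\tr\Psi(x)=1$ and $\sum_i x_i\tr(\Psi(x)Y_i)=t_d$ for all $x\in S^{n-1}$.
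\item $\sum_i\tr(BY_iBY_i)\leq t_d\tr(B^2)$ for every symmetric operator $B$ on $H$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $d=2k-1+\epsilon$. If $\epsilon=0$, set $N=1$ and $\Pi(y)=1$. If $\epsilon=1$, set $N=2^n$ and
\[
\Gamma_i:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-i)},\qquad
\Pi(y):=\frac12\Big(I+\sum_{i=1}^ny_i\Gamma_i\Big).
\]
The $\Gamma_i$ are symmetric, traceless, and satisfy $\Gamma_i\Gamma_l+\Gamma_l\Gamma_i=2\delta_{il}I$. So in both cases, for $x,y\in S^{n-1}$, the matrix $\Pi(y)$ is an orthogonal projection of $\RR^N$ with entries in $\PP_\epsilon$, and $\tr(\Pi(x)\Pi(y))$ is a fixed positive multiple of $(1+\langle x,y\rangle)^\epsilon$. Hence there is a polynomial $q$ of degree $k-1$ with
\begin{equation}\label{eq:factor}
u_d(\langle x,y\rangle)=q(\langle x,y\rangle)^2\tr(\Pi(x)\Pi(y)).
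\end{equation}

Let $H\subseteq L^2(S^{n-1},\sigma;\RR^N)$ consist of the functions $\varphi(y)=\Pi(y)v(y)$ with $v\in(\PP_{k-1})^N$. Since $\Pi^\top\Pi=\Pi$ on the sphere,
\begin{equation}\label{eq:square}
|\varphi|^2=v^\top\Pi v\in\PP_{d-1}\quad\text{for all }\varphi\in H .
\end{equation}
Define $Y_i$ by $\langle Y_i\varphi,\varphi'\rangle_H=\int y_i\,\varphi(y)^\top\varphi'(y)\dd\sigma(y)$. Let $\psi_{x,1},\dots,\psi_{x,N}\in H$ be the columns of the matrix function $y\mapsto q(\langle x,y\rangle)\Pi(y)\Pi(x)$, and put
\[
\Psi(x)\varphi:=\sum_{s=1}^N\langle\varphi,\psi_{x,s}\rangle_H\,\psi_{x,s}.
\]

(1) Because $\Pi(x)^2=\Pi(x)$, the operator $\Psi(x)$ has integral kernel
\[
(y,z)\mapsto q(\langle x,y\rangle)\,q(\langle x,z\rangle)\,\Pi(y)\Pi(x)\Pi(z),
\]
whose degree in $x$ is at most $2(k-1)+\epsilon=d-1$.

(2) By \eqref{eq:factor} we have $\sum_s|\psi_{x,s}(y)|^2=u_d(\langle x,y\rangle)$. The two quantities in question are therefore $\int u_d\dd\tau=1$ and $\int t\,u_d(t)\dd\tau(t)=t_d$.

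(3) Let $(\varphi_a)$ be an orthonormal eigenbasis of $B$ with eigenvalues $(b_a)$, and consider the matrix function $K(y,z):=\sum_ab_a\varphi_a(y)\varphi_a(z)^\top$. Then
\[
\|K(y,z)\|_F^2=\sum_{a,a'}b_ab_{a'}\,\big(\varphi_a(y)^\top\varphi_{a'}(y)\big)\big(\varphi_a(z)^\top\varphi_{a'}(z)\big).
\]
Integrating against $\sigma\otimes\sigma$ gives
\[
\iint\|K\|_F^2=\tr(B^2),\qquad
\iint\langle y,z\rangle\|K\|_F^2=\sum_{i,a,a'}b_ab_{a'}\langle Y_i\varphi_a,\varphi_{a'}\rangle_H^2=\sum_i\tr(BY_iBY_i).
\]
For fixed $z$ the columns of $K(\cdot,z)$ lie in $H$, so $\|K(\cdot,z)\|_F^2$ is a nonnegative element of $\PP_{d-1}$ by \eqref{eq:square}. Apply Lemma~\ref{lem:filter} to it and integrate over $z$.
\end{proof}

\subsection{Coupling measures with equal moments}

\begin{theorem}\label{thm:coupling}
Let $\mu,\nu$ be Borel probability measures on $S^{n-1}$ with $\int p\dd\mu=\int p\dd\nu$ for all $p\in\PP_d$. There is a probability measure $\zeta$ on $S^{n-1}\times S^{n-1}$ with marginals $\mu$ and $\nu$ such that
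\[
\int\langle x,y\rangle\dd\zeta(x,y)\geq t_d .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lift}(1) we can define
\[
D:=\int\Psi\dd\mu=\int\Psi\dd\nu,\qquad A_i:=\int x_i\Psi(x)\dd\mu(x)=\int x_i\Psi(x)\dd\nu(x).
\]
The operator $D$ is positive semidefinite with trace one. Let $E$ be the orthogonal projection onto its range, and let $W$ equal $D^{-1/4}$ on this range and zero on $\ker D$. If $\varphi\in\ker D$, the nonnegative function $\langle\Psi(x)\varphi,\varphi\rangle_H$ has integral zero for both measures. It follows that $\Psi(x)=E\Psi(x)E$ for $(\mu+\nu)$-almost every $x$, and so $A_i=EA_iE$. Define
\[
\dd\zeta(x,y):=\tr\big(W\Psi(x)W\cdot W\Psi(y)W\big)\dd\mu(x)\dd\nu(y).
\]
The density is nonnegative, being the trace of a product of two positive semidefinite operators. Its integral with respect to $\dd\nu(y)$ is $\tr(\Psi(x)W^2DW^2)=\tr(\Psi(x)E)=1$ for $\mu$-almost every $x$. The same holds with the variables exchanged, so $\zeta$ has marginals $\mu$ and $\nu$. Moreover
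\[
m:=\int\langle x,y\rangle\dd\zeta=\sum_i\|WA_iW\|_F^2\geq0 .
\]

Now integrate the second identity of Proposition~\ref{prop:lift}(2) against $\mu$. Since $D^{1/4}W=WD^{1/4}=E$, we obtain
\[
t_d=\sum_i\tr(A_iY_i)=\sum_i\tr\big(WA_iW\cdot D^{1/4}Y_iD^{1/4}\big).
\]
By Cauchy--Schwarz and Proposition~\ref{prop:lift}(3) with $B=D^{1/2}$,
\[
t_d^2\leq m\sum_i\tr\big(D^{1/2}Y_iD^{1/2}Y_i\big)\leq m\,t_d\tr D=m\,t_d .
\]
This gives $m\geq t_d$ if $t_d>0$. If $t_d=0$ the claim is $m\geq0$, which we already know.
\end{proof}

\begin{remark}
In quantum terminology, $\zeta$ is the joint law of the input $x$ and the outcome $y$ when the state $\Psi(x)$ is read with the pretty good measurement of the ensemble $(\Psi,\nu)$. Inserting fourth roots before applying Cauchy--Schwarz is the device of Barnum and Knill \cite{BK02}. The trivial bound $\tr(B^2)$ in Proposition~\ref{prop:lift}(3) would give only $m\geq t_d^2$. The additional factor $t_d$ is what makes the equality cases of Theorem~\ref{thm:main}(4) possible.
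\end{remark}

\subsection{Distance estimates}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (1) and (2)]
We use the standard dual description of best approximation (compare \cite[Lemma 4]{Gor26}). Assume $e_d(f_L)>0$. By the Hahn--Banach and Riesz theorems, $e_d(f_L)$ is the integral of $f_L$ against a signed measure of total variation one which annihilates $\PP_d$. As $1\in\PP_d$, this measure equals $(\mu-\nu)/2$ for probability measures $\mu,\nu$ as in Theorem~\ref{thm:coupling}. If $(x,y)$ has the law $\zeta$ given by that theorem, then
\[
e_d(f_L)=\tfrac12\,\EE\big(f_L(x)-f_L(y)\big),
\]
and the angle $\phi$ between $x$ and $y$ satisfies $\EE\cos\phi\geq\cos\theta_d$.

(1) The difference $f_L(x)-f_L(y)$ is at most $2\kappa\sin\frac\phi2$ in the Euclidean case, and at most $\kappa\phi$ in the geodesic case. Lemma~\ref{lem:angle} gives the three bounds.

(2) Cutting the arc from $x$ to $y$ into $\lceil\phi/\theta_d\rceil$ equal pieces shows that the difference is at most $(1+\phi/\theta_d)\,\omega(f_L,\theta_d)$. Now use $\EE\phi\leq\theta_d$.
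\end{proof}

\subsection{Constructing convex approximations}
The plan is to invert a convex polygauge approximation by Newton's iteration. Since each step squares the error, only the last one needs a polygauge body of high degree.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (3)]
Write $\gamma=\gamma_L$ and $M=M(L)$. Both lie between $1/R$ and $1/r$ on the sphere. Implied constants depend only on $n,r,R$, and we may assume that $d$ is large. For $m\geq1$ define
\[
g_m(x):=\frac1{t_{m+1}}\int u_{m+1}(\langle x,y\rangle)\gamma(y)\dd\sigma(y),\qquad g_m\in\PP_m .
\]
Convolution with a nonnegative filter maps support functions to support functions (\cite[Theorem 1.4]{Kid06}, used in the same way in \cite{MMV25}). So $g_m$ is a convex gauge. We claim that
\begin{equation}\label{eq:gm}
\gamma\leq g_m\leq\gamma+\eta_m,\qquad\eta_m:=M\tan\theta_{m+1}+\frac{\sec\theta_{m+1}-1}{r}.
\end{equation}
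The probability measure $u_{m+1}(\langle x,y\rangle)\dd\sigma(y)$ has barycenter $t_{m+1}x$, so the lower bound is Jensen's inequality. For the upper bound write $y=tx+\sqrt{1-t^2}\,v$, where $v$ is uniform on $S^{n-1}\cap x^\perp$ and independent of $t$. We have $\gamma(tx)\leq t\gamma(x)+(1-t)/r$. This is clear for $t\geq0$, and for $t<0$ it follows from $2|t|\leq1-t$. Hence
\[
\gamma(y)\leq t\gamma(x)+\frac{1-t}{r}+\sqrt{1-t^2}\,\gamma(v).
\]
Taking expectations and using the concavity of $\sqrt{1-t^2}$ proves \eqref{eq:gm}. By \eqref{eq:bessel}, $\eta_m=(2j_n+o(1))M/m$, so we can take $\gamma_{L_1}=g_d$.

Next we build a rough convex polyradial approximation. Let $m=\lfloor d^{2/3}\rfloor$, so that $1/R\leq g_m\leq2/r$. Start from the constant convex gauge $b_0=2/r$ and set $b_{i+1}=\mathcal N(g_m,b_i)$. By Lemma~\ref{lem:newton} and induction, each $b_i$ is a convex gauge with
\[
1/b_i\in\PP_{(2^i-1)m},\qquad 0\leq1-\frac{g_m}{b_i}\leq\Big(1-\frac r{2R}\Big)^{2^i}.
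\]
Fix the least $i$ with $2^i\geq(2R/r)\log d$, which makes the right-hand side at most $1/d$. Then
\[
\gamma\leq b_i\leq\gamma+O(d^{-2/3}),\qquad l:=(2^i-1)m=O(d^{2/3}\log d).
\]

Finally let $d':=d-2l=(1-o(1))d$, and put $a:=g_{d'}$ and $b:=(1+R\eta_{d'})b_i$. Since $R\gamma\geq1$, we have $b\geq\gamma+\eta_{d'}\geq a$. Also $1-a/b=O(d^{-2/3})$. By Lemma~\ref{lem:newton}, $c:=\mathcal N(a,b)$ is a convex gauge with $1/c\in\PP_d$ and $a\leq c\leq(1+O(d^{-4/3}))a$. Therefore
\[
\gamma\leq c\leq(1+\delta)\gamma,\qquad\delta=R\eta_{d'}+O(d^{-4/3})=(2j_n+o(1))\frac{RM}{d}.
\]
The convex polyradial body defined by $\rho_{L_2}:=(1+\delta/2)/c$ satisfies $|\rho_{L_2}-\rho_L|\leq\frac\delta2\rho_L\leq\frac\delta2R$, as required.
\end{proof}

\section{Optimality of the estimates}\label{sec:optimal}

In this section we prove the lower bounds. We first exhibit the equality cases of Theorem~\ref{thm:main}, then treat the limit $d\to\infty$, and finally turn to linear methods.

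\subsection{Equality cases}
A finite set $X\subseteq S^{n-1}$ is a \emph{$d$-design} if every $p\in\PP_d$ has the same average over $X$ as over the sphere. The pairs of designs used below are well known in connection with the Fazekas--Levenshtein bound; see \cite{FL95,Bor23}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (4)]
Suppose that $X,X'$ are $d$-designs with $\langle x,x'\rangle\leq t_d$ for all $x\in X$ and $x'\in X'$. The positive $\kappa$-Lipschitz function $f_L(y):=2\kappa+\kappa\min_{x\in X}|y-x|$ defines a starbody. Its averages over $X'$ and $X$ differ by at least $2\kappa\sin\frac{\theta_d}2$, whereas those of any $p\in\PP_d$ agree. Hence $e_d(f_L)\geq\kappa\sin\frac{\theta_d}{2}$. It remains to list such pairs, using \eqref{eq:small}.
\begin{itemize}
\item For $n=2$, take a regular $(d+1)$-gon and its rotation by $\theta_d=\pi/(d+1)$.
\item For $d=1$, take two orthogonal pairs of antipodal points. For $d=2$, take a regular simplex $X$ and $X'=-X$. For $d=3$, take the vertices of the standard cross-polytope and $X'=\{\pm1/\sqrt n\}^n$.
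\item For $d=4$ and $n=6,22$, take the tight $4$-design $X$ with $27$ or $275$ points \cite{DGS77}, and $X'=-X$. The inner products between distinct points of $X$ are $\frac14,-\frac12$ and $\frac16,-\frac14$ respectively. The number $t_4$ is the largest root of $(n+2)t^2-2t-1$, namely $\frac12$ and $\frac14$.
\item For $d=5$ and $n=4,6,7$, take the normalized minimal vectors of the root lattice $\mathsf D_4,\mathsf E_6,\mathsf E_7$ and of its dual. All these sets are $5$-designs \cite{Ven01}. Before normalization, the squared lengths are $2$ in the lattice and $\frac{n+2}{6}$ in the dual. The inner products between the two sets are thus integers smaller than $2$. After normalization they are at most $\sqrt{3/(n+2)}=t_5$.\qedhere
\end{itemize}
\end{proof}

\subsection{The asymptotic constant}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
The upper bound follows from Theorem~\ref{thm:main}(1) and \eqref{eq:bessel}, since adding a constant makes any $f\in\mathrm{Lip}_1$ positive.

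Let $m=n-1$. By \cite[Theorem 1]{Gor26}, $\mathcal A_n=\sup_F\inf_G\|F-G\|_\infty$. Here $F$ runs over the $1$-Lipschitz functions on $\RR^m$, and $G$ over the real functions of polynomial growth with Fourier transform supported in the closed unit ball. Let $0<h<2\pi$ and let $F$ be the distance to $h\ZZ^m$. Only bounded $G$ need be considered. Choose a nonzero Schwartz function $\chi\geq0$ with Fourier transform supported in the open ball of radius $2\pi/h-1$. By Poisson summation, the sums of $\chi$ and of $\chi G$ over $v+h\ZZ^m$ do not depend on $v$. Comparing $v=0$ with $v=(h/2,\dots,h/2)$ gives $2\|F-G\|_\infty\geq h\sqrt m/2$. Letting $h\to2\pi$ we get $\mathcal A_n\geq\frac\pi2\sqrt m$.

The other bound is the packing argument of \cite{Lor60,NS64}. A cap of radius $\beta$ has measure at most $\beta^m/2$, because $\int_0^\pi\sin^{m-1}\phi\dd\phi\geq2/m$. So if $\beta^m\dim\PP_d<2$, there are $\dim\PP_d+1$ points at pairwise distance at least $\beta$. Some nonzero signed measure on them annihilates $\PP_d$. Integrating the distance to the support of its negative part shows that $\mathcal E_{n,d}\geq\beta/2$. Since $\dim\PP_d=(2+o(1))d^m/m!$, we conclude that $\mathcal A_n\geq\frac12(m!)^{1/m}\geq\frac m{2e}$.
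\end{proof}

\subsection{The limits of linear methods}
In high dimension a polynomial filter, even one that changes sign, carries almost no mass near its pole. This is a restricted range inequality in the spirit of Mhaskar and Saff \cite{MS85}. We prove the version we need.

\begin{lemma}\label{lem:range}
Let $d\geq\ell\geq1$ be integers, $\beta:=\arcsin\frac{\ell}{d+\ell}$, and $v(\phi)=h(\cos\phi)\sin^\ell\phi$ with $h$ a polynomial of degree at most $d$. If $0<\xi<1$ and $0<\phi\leq\sqrt{1-\xi^2}\,\beta$, then $|v(\phi)|\leq e^{-\ell\xi^3/4}\|v\|_\infty$.
\end{lemma}

\begin{proof}
By convexity, $\tan\phi\leq\sqrt{1-\xi^2}\tan\beta$. Increasing $\xi$, we may assume equality. Put $s=\sin\beta\leq\frac12$ and $b=\cos\beta$, and define $0<y<y_0$ by $\tanh y=s\xi$ and $\tanh y_0=s$. Then $b\cosh y=\cos\phi$ and $b\cosh y_0=1$. With $w_0=e^{-y_0}$ and $t(w)=\frac b2(w+w^{-1})$ we have
\[
1-t(w)^2=\frac{b^2}{4w_0^2}(1-w_0^2w^2)(1-w_0^2w^{-2}).
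\]
Consider the polynomial $Q(w):=w^dh(t(w))\big(\frac b{2w_0}(1-w_0^2w^2)\big)^\ell$. On the unit circle $t=t(w)\in[-1,1]$ and $|Q|=|h(t)|(1-t^2)^{\ell/2}\leq\|v\|_\infty$. The maximum principle, applied at $w=e^{-y}$, yields
\[
|v(\phi)|\leq\|v\|_\infty\, w^{-d}\Big(\frac{1-w_0^2w^{-2}}{1-w_0^2w^2}\Big)^{\ell/2}
=\|v\|_\infty\, e^{(d+\ell)y}\Big(\frac{1-\xi}{1+\xi}\Big)^{\ell/2}.
\]
The logarithm of the factor multiplying $\|v\|_\infty$ is
\[
\ell\Big(\frac{\artanh(s\xi)}{s}-\artanh\xi\Big)=-\ell\sum_{i\geq1}\frac{(1-s^{2i})\xi^{2i+1}}{2i+1}\leq-\frac{\ell\xi^3}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\ell=n-2\geq1$ and $N=d+\ell$. Let $T$ be a bounded linear map into $\PP_d$ whose worst error $\Lambda$ on $\mathrm{Lip}_1$ is finite. Then $T1=1$, since $\mathrm{Lip}_1$ contains all constants. Averaging the conjugates of $T$ over the orthogonal group does not increase $\Lambda$. By Schur's lemma the averaged map is a scalar on each space of spherical harmonics, so we may assume that $T$ is the convolution with a polynomial of degree at most $d$.

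Thus, if $f(y)=F(\arccos\langle y,z\rangle)$, then $Tf(z)=\int_0^\pi Fv$ for a fixed function $v(\phi)=h(\cos\phi)\sin^\ell\phi$ with $\deg h\leq d$ and $\int_0^\pi v=1$. Put $G(\phi):=\int_\phi^\pi v$. Integration by parts gives $Tf(z)-f(z)=\int_0^\pi F'G$, and the choice $F'=\operatorname{sign}G$ shows that
\[
\Lambda\geq I:=\int_0^\pi|G(\phi)|\dd\phi .
\]

{\it Dimension three.} Here $G$ is an even trigonometric polynomial of degree at most $d+1$ with $G(0)=1$. The function $\widetilde G(\phi)=G(\phi)\big(\frac{\sin(\phi/2)}{\phi/2}\big)^2$ has exponential type at most $d+2$. Its norm in $L^1(\RR)$ is $2I$, because the translates of the second factor by $2\pi\ZZ$ sum to one. H\"ormander and Bernhardsson \cite{HB93} proved that $|g(0)|\leq0.541\|g\|_{L^1(\RR)}$ for every entire function $g$ of exponential type at most $\pi$. After rescaling this gives $1\leq0.541\cdot2I(d+2)/\pi$, so $I\geq2.9/(d+2)$. The bound on $\mathcal E_{3,d}$ follows from Corollary~\ref{cor:limit}.

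{\it High dimension.} Let $d\geq n$ with $n$ large. Put $\beta=\arcsin(\ell/N)\leq\pi/6$ and $\xi=(12\log\ell/\ell)^{1/3}$. We claim that, with absolute implied constants,
\begin{equation}\label{eq:two}
I\geq(1-O(\xi^2))\beta\qquad\text{and}\qquad\theta_d\leq(1+O(\xi^2))\beta .
\end{equation}

For the first inequality we may assume $I\leq\beta$. The function $v$ is a trigonometric polynomial of degree at most $N$, and $|v|$ is even. By Bernstein's inequality, $|v|\geq\|v\|_\infty/2$ on some interval of length $1/(2N)$ in $[0,\pi]$. As $G'=-v$, the integral of $|G|$ over this interval is at least $\|v\|_\infty/(32N^2)$. Hence $\|v\|_\infty\leq32N^2\beta$. Since $N\beta\leq\pi\ell/2$, Lemma~\ref{lem:range} shows that for $0\leq\phi\leq\sqrt{1-\xi^2}\,\beta$
\[
G(\phi)=1-\int_0^\phi v\geq1-32N^2\beta^2\ell^{-3}\geq1-\frac{8\pi^2}{\ell}.
\]
Integrating over this range proves the first inequality.

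For the second, let $k=\lceil d/2\rceil$. Then $\theta_d\leq\theta_{2k-1}$, and $\theta_{2k-1}$ is the first positive zero of $w(\phi)=\sin^{\ell/2}\phi\;C_k^{(\ell/2)}(\cos\phi)$. By \cite[(4.7.11)]{Sze75},
\[
w''+\Big(\big(k+\tfrac\ell2\big)^2-\frac{\ell(\ell-2)}{4\sin^2\phi}\Big)w=0 .
\]
Let $\beta':=\arcsin\big(\sin\beta/\sqrt{1-\xi^2}\big)=(1+O(\xi^2))\beta$. On $[\beta',\pi-\beta']$ the coefficient of $w$ is at least $N^2\xi^2/4$. For large $n$ this interval contains $[\beta',\beta'+\frac{2\pi}{N\xi}]$, where $w$ must vanish by Sturm's comparison theorem. Since $\frac1{N\xi}\leq\frac{\beta}{\ell\xi}=O(\xi^2)\beta$, this proves \eqref{eq:two}.

The lower bound on $\Lambda_{n,d}$ follows from \eqref{eq:two}, which also shows that $\theta_d\leq\pi/4$ for large $n$. Theorem~\ref{thm:main}(1) then gives $\mathcal E_{n,d}\leq\theta_d/2$. By Lemmas~\ref{lem:filter} and~\ref{lem:angle}, convolution with $u_d$ has error at most $\theta_d$ on $\mathrm{Lip}_1$, so $\Lambda_{n,d}\leq\theta_d$.
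\end{proof}

\section{Computation and examples}\label{sec:examples}

Although Theorem~\ref{thm:main}(1) is proved by duality, its guarantee can be reached from point evaluations of $f_L$. Let $d\geq2$, and let $X\subseteq S^{n-1}$ be a set of $O_n(d^{3(n-1)})$ points with geodesic covering radius at most $d^{-3}$. Choose $p\in\PP_d$ minimizing $\max_X|f_L-p|$, which is a linear program. On $X$ we have $|f_L-p|\leq e_d(f_L)\leq\|f_L\|_\infty$. By Bernstein's inequality on great circles, $p$ is $d\|p\|_\infty$-Lipschitz. It follows that $\|p\|_\infty\leq3\|f_L\|_\infty$ and
\[
\|f_L-p\|_\infty\leq e_d(f_L)+\frac{3\|f_L\|_\infty}{d^2}+\frac{\kappa}{d^3}.
\]

\begin{example}
The experiments in \cite{MMV25} use $n=3$ and $d=30$. The largest roots of the Legendre polynomials of degrees $15$ and $16$ are $0.98799\ldots$ and $0.98940\ldots$. So the right-hand side of \eqref{eq:MMV} exceeds $0.228\,\kappa$, while Theorem~\ref{thm:main} gives $e_{30}(f_L)\leq\kappa\theta_{29}/2<0.078\,\kappa$. The table compares the coefficients of $\kappa/d$ as $d\to\infty$. Its last column shows leading terms in $n$.
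\begin{center}
\begin{tabular}{l||c|c|c|c}
 & $n=2$ & $n=3$ & $n=4$ & $n\to\infty$\\ \hline
bound \eqref{eq:MMV} & $4.935$ & $7.555$ & $9.870$ & $\pi n/2$\\
Theorem~\ref{thm:main} & $1.571$ & $2.405$ & $3.142$ & $n/2$\\
lower bound in Corollary~\ref{cor:limit} & $1.571$ & $2.221$ & $2.721$ & $n/(2e)$
\end{tabular}
\end{center}
\end{example}

\begin{example}
For the cube $L=[-1,1]^n$ we have $r=1$ and $\gamma_L(x)=\max_i|x_i|$. On a great subsphere each coordinate is subgaussian with variance proxy at most $1/(n-1)$, so $M(L)\leq\sqrt{2\log(2n)/(n-1)}$. Theorem~\ref{thm:main}(3) therefore gives convex polygauge approximations for which the coefficient of $1/d$ is $O(\sqrt{n\log n})$. The corresponding coefficient in \eqref{eq:MMV} is of order $n$.
\end{example}

\end{document}
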